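\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=1in, right=1in, bottom=1.15in, top=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\best}{\operatorname{best}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Follow}{\textit{Follow}}

\title{Veto Mining: The Optimal Revenue of a Pool\\ When All Other Miners Follow Its Hidden Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open mining pool that withholds a block leaks the block's hash in the tasks it sends to its members. This suggests a defense against selfish mining that needs no change to Bitcoin: everybody mines on the leaked hash. Zhang, Li, Li, Kong and Deng suggested that this would make hiding a block equivalent to publishing it.

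We show that it makes hiding far more profitable, because the pool can veto every descendant of a block by never publishing it. We consider the standard model without delays or fees. One pool has mining power $\alpha<1/2$, and all other miners extend the longest chain, counting hidden blocks while the pool builds on them and breaking ties by age. We determine in closed form the supremum of the pool's relative revenue over all strategies. It (a) always exceeds $\alpha/(1-\alpha)$, the ceiling for selfish mining against honest miners; (b) is asymptotic to $e\alpha$ for small pools; (c) equals $1/2$ at $\alpha=(3-\sqrt5)/4\approx0.191$; and (d) equals $1$ exactly when $\alpha\ge1/3$. We then give a nearly optimal attack against which an infinitesimal miner strictly prefers to keep following. Finally, timeouts do not repair the defense: if the other miners publish at once, respect the longest valid chain, and follow each newly leaked block with a fixed positive probability, then arbitrarily small pools profit from withholding.
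\end{abstract}

\section{Introduction}\label{sec:intro}

Bitcoin~\cite{nakamoto} is designed to pay each miner in proportion to its mining power. Eyal and Sirer~\cite{eyal} showed that a large pool can earn more by \textit{selfish mining}: it hides the blocks it finds, and lets the other miners work on a branch that it will later override.

Selfish mining relies on secrecy, and an open pool has little of it. Every task that the manager hands out contains the hash of the block to be extended, and any competitor can join the pool and read the tasks. Lee and Kim~\cite{leekim18,leekim19} argued that miners who exploit this leak make selfish mining unprofitable for a pool. Zhang, Li, Li, Kong and Deng~\cite{insightful} used a spy to count the hidden blocks, and proved that the spying pool then earns more than a selfish pool of the same size.

The paper of Zhang et al.\ closes with a more radical use of the spy. A hash is all that is needed to mine on a block, so the other miners can simply \textit{follow} the pool onto its hidden chain. Then the pool never has a lead, and it seems that hiding a block should be the same as publishing it. If this were right, selfish mining by open pools could be eliminated without touching the rewards or the definition of the ledger. Zhang et al.\ cautioned that following might not be the best choice for a strategic pool, and left optimal play open. We study the two questions that this raises.

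\begin{center}
\textit{How much can a pool earn when everybody mines on its hidden blocks?\\ And can such following keep pools honest in equilibrium?}
\end{center}

\subsection{Our Contributions}

We use the usual model with no network delay and no fees, in which a pool's utility is its long-run share of the ledger. One pool has mining power $\alpha<1/2$. All other miners use the rule \Follow: they extend the longest chain, count a hidden block as long as the pool itself builds on it, and break ties in favor of the older block.

Following removes the pool's lead, but it gives the pool a \textit{veto}. If the pool abandons a hidden block, everything mined on top of that block is lost, and mining resumes from an earlier point. The pool can therefore try out many continuations of the ledger and publish the one it likes. We call this \textit{veto mining}.

Our main result (Theorem~\ref{thm:main}) is a closed formula for the supremum $\rho^*(\alpha)$ of the pool's relative revenue against \Follow. The supremum is over all strategies, which may keep any number of forks and publish at any time, and veto mining approaches it. The formula has four consequences.
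\begin{itemize}
\item[(a)] For every $\alpha$ we have $\rho^*(\alpha)>\alpha/(1-\alpha)$. Against honest miners, a pool earns at most $\alpha/(1-\alpha)$ even if it wins every tie~\cite{sapirshtein}. So following is worse than having no defense.
\item[(b)] As $\alpha\to0$, the pool can multiply its fair share by a factor tending to $e\approx2.718$.
\item[(c)] At $\alpha=(3-\sqrt5)/4\approx0.191$, the supremum is one half of the ledger.
\item[(d)] The pool can obtain a share arbitrarily close to $1$ if and only if $\alpha\ge1/3$.
\end{itemize}
For the lower bound we view the continuations tried by the pool as a branching random walk. For the upper bound we construct a supermartingale on arbitrary block trees. Both bounds lead to the same optimization problem in one variable.

We then turn to equilibria. One might hope that miners would stop following a pool that abuses them. However, a variant of veto mining earns nearly $\rho^*(\alpha)$ and makes following the unique best choice of an infinitesimal miner, as long as the others follow (Theorem~\ref{thm:small}). One might also hope to repair the rule with a timeout or a limit on the length of the hidden chain. Theorem~\ref{thm:zero} excludes this. Suppose that the other miners publish at once, respect the longest valid chain, and follow each newly leaked block with probability $s>0$, whatever they do afterwards. Then the pool can earn at least $\alpha+s\alpha^2/16$.

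\subsection{Related Work}

Selfish mining~\cite{eyal} was strengthened by Nayak et al.~\cite{nayak}, whose stubborn strategies keep working on a fork that has fallen behind. One of the two modes of veto mining uses this idea. Sapirshtein et al.~\cite{sapirshtein} computed nearly optimal strategies numerically. Kiayias et al.~\cite{kiayias} studied a game in which hidden blocks are known to everybody but cannot be extended by others, and proved that honest mining is an equilibrium when no miner exceeds $0.308$. Sakurai et al.~\cite{sakurai} gave nearly tight thresholds for a larger action space. Mueller-Frank et al.~\cite{inertial} sustain honest outcomes for all powers below $1/2$ with a rule that departs from the longest chain after a fork. In all these works, nobody mines on another miner's hidden block.

It is known that a withheld block body can invalidate work done on its header. This is used for denial of service by Mirkin et al.~\cite{bdos} and by Hu et al.~\cite{pdos}. Cao et al.~\cite{cao} use it to slow the public chain during a double-spending attack, and evaluate success rates and revenue by simulation. Yu et al.~\cite{psm} let a selfish miner share partial blocks to recruit other miners, and treat the refusal to publish as sabotage to be prevented by a deposit. These papers analyze particular attacks. To our knowledge, the use of nested vetoes to select the ledger, and the optimal revenue against followers, have not been studied. Mining on headers with a timeout was proposed by Andresen~\cite{andresen}; see~\cite{sompolinsky,zhou} for the incentives and the security of mining before validation. It has been observed informally that such mining weakens the incentive to publish quickly~\cite{spy}. Theorem~\ref{thm:zero} proves this for a general class of rules.

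Our lower bound uses the classical embedding of a Galton--Watson process in a branching random walk~\cite{kingman,biggins}, and the exponential weights in our upper bound come from the same theory. A branching random walk also produces the factor $e$ in the nothing-at-stake attack on Proof of Stake~\cite{bagaria,dembo}. There the attacker extends all branches at once. Here it extends one at a time, and the followers move with it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pools and Spies}
A block consists of a header, which carries the proof of work and the hash of the parent, and a body, which carries the transactions. Mining on a block requires only its hash. A block can enter the ledger only when it and all its ancestors have been published in full.

We call the block that a pool is currently trying to extend its \textit{job}. As in~\cite{insightful}, a spy of negligible mining power reports the job to the other miners. We take the spy to be perfect: the pool cannot forge a job or conceal it, and the other miners react instantly.

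\subsection{Tools}
We use four standard facts.
\begin{itemize}
\item[(F1)] A nonnegative supermartingale is almost surely bounded~\cite{durrett}.
\item[(F2)] A Galton--Watson process with mean offspring number greater than $1$ survives forever with positive probability~\cite{durrett}.
\item[(F3)] Let $\mu$ be a nonzero finite measure on $\mathbb R$ with finite support, and let $\mu^{*k}$ be its $k$-fold convolution. Then $\mu^{*k}([0,\infty))^{1/k}\to\inf_{\theta\ge0}\int e^{\theta t}\,d\mu(t)$ as $k\to\infty$. This is Chernoff's theorem~\cite{chernoff}, applied to the normalization of $\mu$.
\item[(F4)] If $f(\lambda,\theta)$ is continuous on a product of compact intervals, affine in $\lambda$ and convex in $\theta$, then $\max_\lambda\min_\theta f=\min_\theta\max_\lambda f$~\cite{sion}.
\end{itemize}

\section{Veto Mining Strategy}\label{sec:veto}

\subsection{Model and Strategy}\label{sec:model}

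The \textit{pool} has mining power $\alpha\in(0,1/2)$, and the \textit{followers} together have $1-\alpha$. Throughout,
\[
r\coloneqq\frac{\alpha}{1-\alpha},\qquad\text{so that}\qquad 1+r=\frac1{1-\alpha}.
\]
Blocks form a tree rooted at the genesis block. The \textit{chain} of a block $b$ is the path from the genesis block to $b$, including $b$. We write $h(b)$ for the height of $b$ and $a(b)$ for the number of pool blocks on its chain.

Followers publish their blocks at once. A pool block is \textit{hidden} when it is found. Since it cannot be validated without its ancestors, it counts as hidden until all pool blocks on its chain have been published. We may therefore assume that the pool always publishes whole chains. A block is \textit{valid} if its chain contains no hidden block. In particular, every pool block is either hidden or valid.

A block $b$ is \textit{trusted for} a job $p$ if every hidden block on the chain of $b$ also lies on the chain of $p$. Let $\best(p)$ be the highest block trusted for $p$, and the oldest such block if there are several. Each time slot has three steps.
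\begin{enumerate}
\item The pool publishes any chains it wishes, and chooses any existing block $p$ as its job.
\item The followers choose $\best(p)$ as their parent. This is the rule \Follow.
\item Independently of the past, with probability $\alpha$ the pool finds a child of $p$. Otherwise the followers find a child of their parent.
\end{enumerate}
This is our formalization of the proposal in~\cite{insightful}. Followers have to drop hidden blocks that the pool has abandoned. Otherwise they could be left on an invalid chain forever while the pool wrote the ledger alone.

The \textit{ledger} is the chain of the highest valid block, again the oldest in case of a tie. Its tip is $\best(\text{genesis})$. Let $z_t$ be this tip after step 1 of slot $t$. A strategy $\sigma$ of the pool may be randomized and may depend on the whole history. Its relative revenue is
\[
RREV(\sigma)=\E\left[\liminf_{t\to\infty}\frac{a(z_t)}{h(z_t)}\right],
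\]
where the lower limit is taken to be $0$ if the ledger stops growing. We want to find
\[
\rho^*(\alpha)\coloneqq\sup_\sigma RREV(\sigma).
\]

We now describe veto mining. Its parameters are a target share $\rho\in(0,1)$, a probability $\lambda$, and positive integers $n$ and $N$. It proceeds in \textit{rounds}. A round is a \textit{visit} to the current ledger tip $g$, which has generation $0$, and visits are defined recursively.

At the start of a visit to a block $q$, the pool sets its job to $p=q$ and draws a mode: \textit{stubborn} with probability $\lambda$, and \textit{yielding} otherwise. Each slot of the visit falls into one of three cases.

\textit{Case 1: the followers find a block.} In yielding mode, this block becomes the job. In stubborn mode, the job is unchanged. The visit ends at the $n$-th occurrence of this case, not counting the slots of nested visits.

\textit{Case 2: the pool finds a block $b$ with $h(b)\le h(\best(p))$.} This happens only in stubborn mode. The pool is catching up, and $b$ becomes the job.

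\textit{Case 3: the pool finds a block $b$ with $h(b)>h(\best(p))$.} We call $b$ an \textit{offspring} of $q$. Its generation is one more than that of $q$. If this generation is less than $N$, the pool visits $b$. If it equals $N$ and
\begin{equation}\label{eq:good}
a(b)-a(g)\ge\rho\,\bigl(h(b)-h(g)\bigr),
\end{equation}
the pool publishes the chain of $b$ and the round ends in \textit{success}. If the visit to $b$ ends without success, or if $b$ has generation $N$ and violates~\eqref{eq:good}, the pool \textit{vetoes} $b$. That is, it leaves $b$ hidden forever and resumes the visit to $q$ with job $p$.

If the visit to $g$ ends without success, the round ends in \textit{failure}. Blocks that are hidden at the end of a round are never used again. Note that the pool never asks the followers to return to a block that it has abandoned.

\subsection{Branching Random Walk}\label{sec:brw}

We first check that a veto restores the earlier state exactly.

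\begin{claim}\label{claim:restore}
Let $b$ be an offspring found on the job $p$. Every block found during the visit to $b$ is a descendant of $b$, and the set of blocks trusted for $p$ does not change unless the round ends.
\end{claim}
\begin{proof}
We use induction over the slots. During the visit, the job is $b$ or a descendant of $b$. Consider a block that is trusted for the job and does not have $b$ on its chain. It is also trusted for $p$, so it is lower than $b$. Hence the followers mine on $b$ or on a descendant of $b$, as does the pool. The new block has the hidden block $b$ on its chain, so it is not trusted for $p$.
\end{proof}

Consider a visit to $q$ after $j$ occurrences of Case 1. By Claim~\ref{claim:restore}, the trusted blocks above height $h(q)$ are a path of $j$ follower blocks on $q$ and, in stubborn mode, a \textit{fork} of at most $j$ pool blocks on $q$. The followers mine at the end of their own path. In particular, the pool loses every tie.

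Give each potential visit its own mode and its own independent sequence of slot outcomes, and let each slot use the next outcome of the innermost active visit. This does not change the law of a round. It shows that the offspring of different blocks are independent and identically distributed. Define the \textit{score} of $b$ as $a(b)-a(g)-\rho(h(b)-h(g))$. Then the offspring and their scores form a branching random walk, which the pool searches depth first. A round ends almost surely, and it succeeds if and only if some member of generation $N$ has nonnegative score.

Let $\mu$ be the measure that counts the expected number of offspring of one visit by their score increment. For $\theta\ge0$ put
\[
x=e^{\theta(1-\rho)},\qquad y=e^{-\theta\rho},\qquad m(\theta)=\int e^{\theta t}\,d\mu(t).
\]
An offspring that adds $i$ pool blocks and $j$ follower blocks to the chain of $q$ contributes $x^iy^j$ to this integral.

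In yielding mode, for each $j<n$ the pool finds on average $r$ blocks while the followers' path has length $j$. Each of them is an offspring and contributes $xy^j$.

In stubborn mode, let $P_j$ be the probability that the fork reaches length $j$ while the followers' path has length $j$. Thus $P_0=1$, and $P_j$ does not depend on $n>j$. From such a tie the pool finds on average $r$ offspring before the next follower block, and each contributes $x^{j+1}$. Therefore
\begin{equation}\label{eq:m}
m=(1-\lambda)\,m^Y_n+\lambda\,m^S_n,\qquad
m^Y_n(\theta)=rx\sum_{j<n}y^j,\qquad
m^S_n(\theta)=rx\sum_{j<n}P_jx^j .
\end{equation}

Let $f_k$ be the probability that a fork which is one block behind, and is never given up, first catches up with its $k$-th new block. Put $\Psi(x)=\sum_{k\ge1}f_kx^k\in(0,\infty]$. A deficit of two is erased by erasing a deficit of one twice, so conditioning on the first slot gives the first identity below. The second holds because the lengths at which ties occur form a renewal process with increments $(f_k)$.
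\begin{equation}\label{eq:psi}
\Psi(x)=\alpha x+(1-\alpha)\Psi(x)^2,\qquad \sum_{j\ge0}P_jx^j=\sum_{i\ge0}\Psi(x)^i .
\end{equation}

These formulas explain the threshold $1/3$. By the gambler's ruin formula, $\Psi(1)=r$. So a long stubborn visit has about $r/(1-r)$ offspring on average, none of which adds a follower block to the chain. This number exceeds $1$ exactly when $\alpha>1/3$.

\subsection{The Revenue Theorem}\label{sec:main}

For $r<u<1$ define
\[
R(u)\coloneqq\frac{\ln\frac1{1-u}}{\ln\frac ur+\ln\frac1{1-u}}\in(0,1).
\]
Let $u_0$ and $v$ be the unique solutions in $(0,1)$ of
\[
u_0\,(1-u_0)^{(1-u_0)/u_0}=r,\qquad v^2=r(1-v).
\]
Let $\alpha_2=(3-\sqrt5)/4\approx0.191$, and let $\alpha_1\approx0.127$ be the unique $\alpha\in(0,\alpha_2)$ at which $u_0=(1+r)^2/4$. Uniqueness is checked in Appendix~\ref{app:calc}.

\begin{theorem}\label{thm:main}
If all other miners use \Follow, the supremum of the pool's relative revenue over all strategies is
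\[
\rho^*(\alpha)=
\begin{cases}
u_0, & 0<\alpha\le\alpha_1;\\[2pt]
R\bigl((1+r)^2/4\bigr), & \alpha_1\le\alpha\le\alpha_2;\\[2pt]
\ln(1-v)/\ln v, & \alpha_2\le\alpha<1/3;\\[2pt]
1, & 1/3\le\alpha<1/2.
\end{cases}
\]
Veto mining with suitable parameters comes arbitrarily close to this value.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}: (a) $\rho^*(\alpha)>\alpha/(1-\alpha)$ for all $\alpha$; (b) $\rho^*(\alpha)/\alpha\to e$ as $\alpha\to0$; (c) $\rho^*(\alpha_2)=1/2$; (d) $\rho^*(\alpha)=1$ if and only if $\alpha\ge1/3$.
\end{corollary}

Both bounds are expressed through the set
\begin{equation}\label{eq:U}
U\coloneqq\bigl\{u\in(r,1):\ u\le(1+r)\psi-\psi^2\ \text{ for some }\psi\in(0,1-u]\bigr\}.
\end{equation}
Let $\bar\rho=\inf_{u\in U}R(u)$, with $\bar\rho=1$ if $U$ is empty. Propositions~\ref{prop:lower} and~\ref{prop:upper} show that $\rho^*(\alpha)=\bar\rho$. Appendix~\ref{app:calc} evaluates $\bar\rho$ by elementary calculus and derives the corollary.

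\begin{proposition}\label{prop:lower}
For every $\varepsilon>0$, veto mining with suitable parameters has relative revenue at least $\bar\rho-\varepsilon$.
\end{proposition}
\begin{proof}
Fix $\rho\in(0,\bar\rho)$. Let $m^Y_\infty$ and $m^S_\infty$ be the functions in~\eqref{eq:m} with the sums extended to infinity. We first show that
\begin{equation}\label{eq:max}
\max\{m^Y_\infty(\theta),\,m^S_\infty(\theta)\}>1\qquad\text{for every }\theta\ge0.
\end{equation}
At $\theta=0$ we have $m^Y_\infty=\infty$. Suppose that both values are at most $1$ for some $\theta>0$. Put $u=rx>r$ and $\psi=\Psi(x)$. The bound on $m^Y_\infty$ gives $u\le1-y$. By~\eqref{eq:psi}, the bound on $m^S_\infty$ gives $\psi\le1-u$, and
\[
u=\frac{\alpha x}{1-\alpha}=(1+r)\psi-\psi^2 .
\]
So $u\in U$. Since $x=u/r$ and $y\le1-u$, we obtain the contradiction
\[
\rho=\frac{\ln(1/y)}{\ln x+\ln(1/y)}\ge R(u)\ge\bar\rho .
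\]

Next we choose $n$ and $\lambda$. Let $\bar\theta$ satisfy $re^{\bar\theta(1-\rho)}=2$. For $\theta\ge\bar\theta$ we have $m(\theta)\ge rx\ge2$, whatever $n$ and $\lambda$ are. The sets $\{\theta\in[0,\bar\theta]:\max(m^Y_n,m^S_n)>1\}$ are relatively open and increase with $n$. By~\eqref{eq:max} they cover $[0,\bar\theta]$, so one of them is the whole interval. Fix this $n$. The functions $m^Y_n$ and $m^S_n$ are nonnegative combinations of exponentials in $\theta$, hence convex. By (F4) there is a single $\lambda$ with $\min_{[0,\bar\theta]}m>1$. Thus $\inf_{\theta\ge0}m(\theta)>1$.

The expected number of members of generation $k$ with nonnegative score is $\mu^{*k}([0,\infty))$. By (F3), it exceeds $1$ for some $k$. Call the root good. Call a member of generation $(i+1)k$ good if its ancestor in generation $ik$ is good and its score is at least that ancestor's score. The good blocks form a Galton--Watson process with mean greater than $1$. By (F2) it survives with some probability $\pi>0$. Hence, for every multiple $N$ of $k$, a round succeeds with probability at least $\pi$.

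Let $H$ be the number of blocks that a round adds to the ledger, and $A$ the number of pool blocks among them. A successful round has $N\le H\le nN$ and $A\ge\rho H$. A failed round has $H=n$. Rounds are independent and identically distributed, and during a round the ledger extends the chain of $g$ by at most $n$ blocks. By the law of large numbers,
\begin{equation}\label{eq:renewal}
RREV=\frac{\E A}{\E H}\ge\frac{\rho\,\E[H;\text{success}]}{\E[H;\text{success}]+n}\ge\rho\cdot\frac{\pi N}{\pi N+n}.
\end{equation}
Since $\pi$ and $n$ do not depend on $N$, it suffices to take $\rho$ close to $\bar\rho$ and then $N$ large.
\end{proof}

We turn to the upper bound, for which the pool's strategy is arbitrary. A pool block $b$ found on a job $p$ is \textit{leading} if $h(b)>h(\best(p))$ at the time it is found, and \textit{trailing} otherwise. The genesis block also counts as leading. The \textit{anchor} of a block is the last leading block on its chain.

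\begin{claim}\label{claim:anchor}
The following hold at all times.
\begin{enumerate}
\item[(i)] For every block $p$, the block $\best(p)$ is not trailing.
\item[(ii)] If $b$ is not trailing, then all blocks after the anchor on the chain of $b$ are follower blocks.
\item[(iii)] If $q$ is the anchor of $p$, then $\best(p)=\best(q)$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Let $b$ be a trailing block, and let $o$ be the followers' parent in the slot in which $b$ was found. Then $o$ is older than $b$ and at least as high. At that time, every hidden block on the chain of $o$ was on the chain of $b$. This remains true, because published blocks stay published. So whenever $b$ is trusted for a job, $o$ is trusted too and is preferred to $b$.

(ii) By (i), the parent of a follower block is a leading block or a follower block. The statement follows by induction on the height.

(iii) Every block trusted for $q$ is trusted for $p$. It therefore suffices to show that $b=\best(p)$ is trusted for $q$. Let $q'$ be the anchor of $b$. By (i) and (ii), all hidden blocks on the chain of $b$ lie on the chain of $q'$. If $q'$ is valid, there are none. If $q'$ is hidden, then it lies on the chain of $p$. As it is leading, it lies on the chain of $q$. In both cases $b$ is trusted for $q$.
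\end{proof}

\begin{proposition}\label{prop:upper}
Let $u\in U$. Under every strategy of the pool, almost surely
\[
\sup_t\ \bigl(a(z_t)-R(u)\,h(z_t)\bigr)<\infty .
\]
Consequently $\rho^*(\alpha)\le\bar\rho$.
\end{proposition}
\begin{proof}
Take $\psi$ as in~\eqref{eq:U}, and in this proof set
\[
x=\frac ur>1,\qquad y=1-u\ge\psi,\qquad\kappa=\frac u{1-\psi}\in(0,1].
\]
Give each block the weight
\[
w(b)=x^{a(b)}y^{h(b)-a(b)}=(x/y)^{a(b)-R(u)h(b)}.
\]
For each leading block $q$, let $L_q=h(\best(q))$, and let $T_q$ be the set of trailing blocks with anchor $q$. Every block is trusted for itself. So by Claim~\ref{claim:anchor}(iii), blocks with anchor $q$ have height at most $L_q$. Define
\[
Y_q=w(q)\,y^{L_q-h(q)},\qquad
X_q=\max\Bigl(\{Y_q\}\cup\bigl\{w(b)\,\psi^{L_q-h(b)}:b\in T_q\bigr\}\Bigr),
\]
and
\[
\Phi=\sum_{q\text{ leading}}\Phi_q,\qquad\text{where}\quad\Phi_q=\kappa X_q+(1-\kappa)Y_q .
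\]
Informally, $Y_q$ measures the option of yielding to the followers, and $X_q$ also includes the options of catching up on a fork. Initially $\Phi=1$. We show that $\Phi$, observed at the end of each slot, is a supermartingale.

No $L_q$ ever decreases, and for fixed $T_q$ the term $\Phi_q$ is nonincreasing in $L_q$. Hence neither a publication nor a follower block increases any term.

Consider a slot after the pool has published and chosen its job $p$. Let $q$ be the anchor of $p$, and write $L,X,Y$ for $L_q,X_q,Y_q$. We have
\begin{equation}\label{eq:job}
w(p)\,\psi^{L-h(p)}\le X .
\end{equation}
If $p$ is trailing, this holds by definition. Otherwise $w(p)=w(q)y^{h(p)-h(q)}$ by Claim~\ref{claim:anchor}(ii), and the left side is at most $Y$ because $\psi\le y$.

\medskip\noindent\textbf{Case 1: the followers find a block.} Its parent is $\best(p)=\best(q)$, so $L$ increases by one. Then $Y$ becomes $yY$. Since $X\ge Y$ and $y\ge\psi$, the new value of $X$ is at most
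\[
\max\{yY,\psi X\}\le\psi X+(y-\psi)Y .
\]
We have $\kappa\psi=\kappa-u$, and hence $y-\kappa\psi=1-\kappa$. So the new value of $\Phi_q$ is at most
\[
\kappa\psi X+(y-\kappa\psi)Y=\Phi_q-uX .
\]
Thus $\Phi$ falls by at least $uX$.

\medskip\noindent\textbf{Case 2: the pool finds a leading block $b$.} Then $h(p)=L$. The block $b$ is hidden and is not trusted for any earlier block, so the existing terms are unchanged. Also $\best(b)=b$. So the new term is $\Phi_b=w(b)=x\,w(p)$, which is at most $xX$ by~\eqref{eq:job}.

\medskip\noindent\textbf{Case 3: the pool finds a trailing block $b$.} The only change is that $b$ joins $T_q$. By~\eqref{eq:job}, $w(b)\psi^{L-h(b)}\le(x/\psi)X$. So $\Phi$ rises by at most
\[
\kappa\Bigl(\frac x\psi-1\Bigr)X=\frac{u-r\psi}{\psi(1-\psi)}\cdot xX\le xX,
\]
where the last inequality is exactly the condition $u\le(1+r)\psi-\psi^2$.

\medskip
The expected change of $\Phi$ is therefore at most $\alpha xX-(1-\alpha)uX=0$. By (F1), the supremum $M$ of $\Phi$ over time is almost surely finite. Each leading block has $w(q)=\Phi_q\le M$ when it is created. By Claim~\ref{claim:anchor}(i) and (ii), the weight of the ledger tip is at most the weight of its anchor. Hence $w(z_t)\le M$ for all $t$, which is the first statement.

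It follows that $\limsup_t a(z_t)/h(z_t)\le R(u)$ whenever the ledger grows without bound. So $RREV(\sigma)\le R(u)$ for every $\sigma$ and every $u\in U$. If $U$ is empty, the bound $\rho^*(\alpha)\le1$ is trivial.
\end{proof}

\section{The Mining Game and Equilibria}\label{sec:game}

So far the followers have obeyed a fixed rule. We now ask whether they would leave it individually, and whether a more cautious rule would do better.

\subsection{Small Miners}\label{sec:small}

Suppose that the followers are infinitesimal miners, each of which publishes at once and affects the game only through the single block it may find. In each slot, such a miner chooses a parent to maximize the probability that its block, if found, stays in the ledger permanently. The next theorem gives a profile in which the pool is within $\varepsilon$ of a best response and every small miner plays its unique best response.

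\begin{theorem}\label{thm:small}
For every $\alpha\in(0,1/2)$ and $\varepsilon>0$, there are a strategy $\sigma$ of the pool and a number $\eta>0$ with the following properties.
\begin{enumerate}
\item Against \Follow, we have $RREV(\sigma)\ge\rho^*(\alpha)-\varepsilon$.
\item Consider any slot reached by $\sigma$ and \Follow, and suppose that a small miner finds the block of this slot while all other miners continue to use \Follow. If the miner uses the parent prescribed by \Follow, its block stays in the ledger with probability at least $\eta$. If it uses any other parent, its block never enters the ledger.
\end{enumerate}
\end{theorem}
\begin{proof}
Start from veto mining with revenue at least $\rho^*(\alpha)-\varepsilon/2$, and add two instructions.
\begin{itemize}
\item After a follower block on the prescribed parent, with probability $\eta$ publish the chain of that block and start a new round from it.
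\item After a follower block on any other parent, publish the chain of the prescribed parent and start a new round from that parent.
\end{itemize}

Against \Follow\ only the first instruction is used. Rounds remain independent and identically distributed, with $1\le H\le nN$, so the revenue is $\E A/\E H$ as in~\eqref{eq:renewal}. A round has finitely many slots almost surely. So the probability that the instruction changes a round tends to $0$ with $\eta$, and $\E A$ and $\E H$ tend to their original values. This proves the first property for small $\eta$.

Let $f$ be the prescribed parent in some slot, and let $b$ be the small miner's block. Suppose first that $b$ is a child of $f$. Then it is the unique highest trusted block. With probability $\eta$ its chain is published, it becomes the ledger tip, and all later blocks descend from it.

Suppose now that the parent of $b$ is $f'\ne f$, so that the pool publishes the chain of $f$. If $b$ is still invalid, it remains so forever, because leftover hidden blocks are never published. If $b$ is valid, then $f'$ was trusted for the job in this slot. By the description after Claim~\ref{claim:restore}, the only trusted block other than $f$ that can be as high as $f$ is the top of the pool's fork, and that block remains hidden. Hence $h(f')<h(f)$. So $b$ is no higher than $f$, and it is younger. In both cases the new round starts with ledger tip $f$, nobody ever mines on $b$, and $b$ never enters the ledger.
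\end{proof}

\subsection{Cautious Following}\label{sec:cautious}

We now let the other miners use any joint strategy, possibly randomized and dependent on the whole history, that satisfies three conditions. We keep calling them followers.
\begin{itemize}
\item[(C1)] They publish their blocks at once.
\item[(C2)] They always mine on a highest valid block or on a descendant of one.
\item[(C3)] Each time the pool finds a child $b$ of the ledger tip, an independent public coin shows heads with a fixed probability $s>0$. If it shows heads and the pool takes $b$ as its next job, they mine on $b$ in that slot, even if $b$ is hidden.
\end{itemize}
The rule \Follow\ satisfies these conditions with $s=1$. So does a rule that returns to the valid chain once the hidden chain exceeds a given positive length. The coin models a timeout in continuous time: heads means that the next block is found before the timer expires. The pool does not need to know this in advance, since it can publish at the moment of expiry.

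\begin{theorem}\label{thm:zero}
For every $\alpha\in(0,1/2)$, the pool has a strategy that earns relative revenue at least $\alpha+s\alpha^2/16$ against every joint strategy satisfying (C1)--(C3).
\end{theorem}

If all pools use such rules, no block is ever withheld and each pool earns its fair share. The theorem therefore has the following consequence.

\begin{corollary}
Consider a mining game in which every pool has less than half of the mining power and spies on all the others. No profile in which all pools satisfy (C1)--(C3) toward one another is a Nash equilibrium, however small the pools are.
\end{corollary}

The proof puts the followers in a dilemma. If they leave a hidden chain early, the pool publishes it and they lose a block. If they stay on it for long, the pool vetoes it and they lose many.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $K=\lceil1/\alpha\rceil$. The pool plays in rounds, and finds exactly two blocks in each. A round starts with a unique highest valid block that has no children.

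The pool first mines on the ledger tip until it finds a block $b$. By (C2), the followers mine on the ledger tip too. If the coin shows tails, the pool publishes $b$. If it shows heads, the pool keeps $b$ hidden and mines at the end of the \textit{hidden path}, which consists of $b$ and the follower blocks successively appended to it. This continues until one of three events occurs.
\begin{enumerate}
\item[(i)] The pool finds a block. It publishes that block's chain, and the round ends.
\item[(ii)] The followers find a block whose parent is not the end of the hidden path. The pool publishes $b$.
\item[(iii)] The hidden path contains $K$ follower blocks. The pool vetoes $b$.
\end{enumerate}
After tails, (ii) or (iii), the pool mines on the ledger tip until it finds its second block. It publishes this block at once, and the round ends. In every case the second block becomes the unique highest valid block and has no children. By (C2), all later blocks descend from it.

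Let $T$ be the number of slots in a round, $H$ the number of blocks it adds to the ledger, and $A$ the number of pool blocks among them. After tails or (i), we have $A=2$ and $H=T$.

In case (ii), the hidden path contains a follower block by (C3). By (C2), the stray block is a child of the parent of $b$, or of a block of the path other than its end. So after publication every highest valid block descends from $b$, and $b$ stays in the ledger. The stray block has the same height as a block of the path, so some block of the round is lost. Thus $A=2$ and $H\le T-1$.

In case (iii), we have $A=1$ and $H\le T-K-1$. Note that $\alpha(K+1)-1\ge\alpha$.

Let $W$ be the event that the coin shows heads and the followers win the $K$ slots after $b$. This event forces (ii) or (iii). So in all cases
\[
A-\alpha H\ \ge\ 2-\alpha T+\alpha\mathbf 1_W .
\]
The pairs $(T,\mathbf 1_W)$ depend only on the slot outcomes and the coins. They are independent and identically distributed across rounds, whatever the followers do. We have $\E T=2/\alpha$ and
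\[
\Pr[W]=s(1-\alpha)^K\ge s(1-\alpha)^{1/\alpha+1}\ge s/8 .
\]
Almost surely, therefore, after $i$ rounds the ledger tip $z$ satisfies
\[
a(z)-\alpha h(z)\ge\bigl(s\alpha/8-o(1)\bigr)i,\qquad i\le h(z)\le\bigl(2/\alpha+o(1)\bigr)i .
\]
During the next round the ledger extends the chain of $z$ by at most $T=o(i)$ blocks. So the lower limit of the pool's share is at least $\alpha+s\alpha^2/16$.
\end{proof}

\section{Numerical Values}\label{sec:numbers}

Table~\ref{tab:values} evaluates the formula of Theorem~\ref{thm:main}. The middle row is the upper bound of~\cite{sapirshtein} on what any strategy earns against honest miners. For example, a pool with $10\%$ of the mining power earns at most about $11\%$ against honest miners, and can earn $26\%$ against followers.

\begin{table}[ht]
\centering
\caption{Relative revenue of the pool, rounded to three decimals.}\label{tab:values}
\medskip
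\begin{tabular}{l|cccccccc}
\hline\hline
Mining power $\alpha$ & 0.01 & 0.05 & 0.10 & 0.15 & 0.20 & 0.25 & 0.30 & $1/3$\\
\hline
Bound $\alpha/(1-\alpha)$ & 0.010 & 0.053 & 0.111 & 0.176 & 0.250 & 0.333 & 0.429 & 0.500\\
$\rho^*(\alpha)$ against \Follow & 0.027 & 0.133 & 0.262 & 0.387 & 0.526 & 0.683 & 0.863 & 1\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

A hidden block gives its owner two advantages: a head start, and the right to decide later whether the block exists. Following the hash removes the first advantage and makes the second much more valuable, because the decision now covers everybody's work.

Our results concern relative revenue, which turns into income only after the difficulty adjusts. Veto mining with nearly optimal parameters discards most of the blocks that are mined, and we have not optimized the speed of the ledger. The attack is also plainly visible. Theorem~\ref{thm:small} says that a single small miner should keep following, but the miners together can stop, for example by permanently distrusting a pool after its first veto. Such a rule violates (C3) and is outside our results.

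Three questions remain. What is the best revenue when the ledger must grow at a prescribed rate? This would be a step toward networks in which only some miners follow. Can a rule that trusts a hidden block only after several confirmations improve on honest mining? And what happens when several pools hold vetoes over the same chain?

\begin{thebibliography}{99}
\bibitem{nakamoto} S.~Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.
\bibitem{eyal} I.~Eyal and E.~G.~Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' in \textit{Financial Cryptography}, 2014.
\bibitem{leekim18} S.~Lee and S.~Kim, ``Pooled mining makes selfish mining tricky,'' IACR ePrint 2018/1230.
\bibitem{leekim19} S.~Lee and S.~Kim, ``Detective mining: Selfish mining becomes unrealistic under mining pool environment,'' IACR ePrint 2019/486.
\bibitem{insightful} M.~Zhang, Y.~Li, J.~Li, C.~Kong, and X.~Deng, ``Insightful mining equilibria,'' arXiv:2202.08466, 2022.
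\bibitem{sapirshtein} A.~Sapirshtein, Y.~Sompolinsky, and A.~Zohar, ``Optimal selfish mining strategies in Bitcoin,'' in \textit{Financial Cryptography}, 2016.
\bibitem{nayak} K.~Nayak, S.~Kumar, A.~Miller, and E.~Shi, ``Stubborn mining: Generalizing selfish mining and combining with an eclipse attack,'' in \textit{IEEE EuroS\&P}, 2016.
\bibitem{kiayias} A.~Kiayias, E.~Koutsoupias, M.~Kyropoulou, and Y.~Tselekounis, ``Blockchain mining games,'' in \textit{ACM EC}, 2016.
\bibitem{sakurai} A.~Sakurai, T.~Nakai, and K.~Shudo, ``Near-tight theoretical bounds for incentive compatibility in Bitcoin mining,'' arXiv:2607.24415, 2026.
\bibitem{inertial} M.~Mueller-Frank, M.~Pan, and O.~Tamuz, ``Decentralized equilibrium for Bitcoin mining,'' arXiv:2604.06092, 2026.
\bibitem{bdos} M.~Mirkin, Y.~Ji, J.~Pang, A.~Klages-Mundt, I.~Eyal, and A.~Juels, ``BDoS: Blockchain denial of service,'' in \textit{ACM CCS}, 2020.
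\bibitem{pdos} J.~Hu, T.~Han, and N.~Ruan, ``PDoS: A profitable denial-of-service attack against proof-of-work blockchain liveness,'' arXiv:2609.12450, 2026.
\bibitem{cao} T.~Cao, J.~Decouchant, and J.~Yu, ``Leveraging the verifier's dilemma to double spend in Bitcoin,'' in \textit{Financial Cryptography}, 2023.
\bibitem{psm} J.~Yu, S.~Gao, R.~Song, Z.~Cai, and B.~Xiao, ``Partial selfish mining for more profits,'' arXiv:2207.13478, 2022.
\bibitem{andresen} G.~Andresen, ``Head first mining,'' proposal for Bitcoin Classic, 2016.
\bibitem{sompolinsky} Y.~Sompolinsky and A.~Zohar, ``Bitcoin's underlying incentives,'' \textit{Communications of the ACM}, vol.~61, no.~3, 2018.
\bibitem{zhou} Y.~Zhou, J.~Xiao, and K.~Qin, ``Security limits of optimistic mining in Nakamoto consensus,'' arXiv:2609.29222, 2026.
\bibitem{spy} ``Why Bitcoin mining pools aren't incentivized to broadcast blocks quickly,'' Nasdaq.com, September 30, 2016.
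\bibitem{kingman} J.~F.~C.~Kingman, ``The first birth problem for an age-dependent branching process,'' \textit{Annals of Probability}, vol.~3, 1975.
\bibitem{biggins} J.~D.~Biggins, ``Chernoff's theorem in the branching random walk,'' \textit{Journal of Applied Probability}, vol.~14, 1977.
\bibitem{bagaria} V.~Bagaria, A.~Dembo, S.~Kannan, S.~Oh, D.~Tse, P.~Viswanath, X.~Wang, and O.~Zeitouni, ``Proof-of-stake longest chain protocols: Security vs predictability,'' arXiv:1910.02218, 2019.
\bibitem{dembo} A.~Dembo, S.~Kannan, E.~N.~Tas, D.~Tse, P.~Viswanath, X.~Wang, and O.~Zeitouni, ``Everything is a race and Nakamoto always wins,'' in \textit{ACM CCS}, 2020.
\bibitem{durrett} R.~Durrett, \textit{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \textit{Annals of Mathematical Statistics}, vol.~23, 1952.
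\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \textit{Pacific Journal of Mathematics}, vol.~8, 1958.
\end{thebibliography}

\appendix
\section{Detailed Evaluation of the Optimal Revenue}\label{app:calc}

This appendix computes $\bar\rho=\inf_{u\in U}R(u)$. This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item \textit{The set $U$.} Let $G(\psi)=(1+r)\psi-\psi^2$. By~\eqref{eq:U}, $U=(r,u_1]$, where
\[
u_1=\max_{0\le\psi\le1}\min\{G(\psi),\,1-\psi\}.
\]
The function $G$ increases up to $\psi=(1+r)/2$, where it has its maximum $(1+r)^2/4$. The difference $G(\psi)-(1-\psi)=r\psi-(1-\psi)^2$ increases on $[0,1]$, and its unique zero there is $\psi=1-v$. At $\psi=(1+r)/2$ the difference equals $(r^2+4r-1)/4$. This is nonpositive exactly when $r\le\sqrt5-2$, that is, when $\alpha\le\alpha_2$. Hence
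\[
u_1=(1+r)^2/4\quad\text{for }\alpha\le\alpha_2,\qquad u_1=v\quad\text{for }\alpha\ge\alpha_2 .
\]
We always have $(1+r)^2/4>r$, while $v>r$ holds if and only if $r<1/2$. So $U$ is empty if and only if $\alpha\ge1/3$. Since $R<1$, this gives the last case of the theorem and Corollary~\ref{cor:main}(d). From now on let $\alpha<1/3$.

\item \textit{The function $R$.} Put $B(u)=-\ln(1-u)$ and $F(u)=u(1-u)^{(1-u)/u}$. Then $(\ln F)'=B(u)/u^2>0$, so $F$ increases from $0$ to $1$ on $(0,1)$. Hence $u_0=F^{-1}(r)$ is well defined, and $u_0>r$ because $F(u)<u$. We have
\[
\frac1{R(u)}=1+\frac{\ln(u/r)}{B(u)},\qquad
\frac{d}{du}\,\frac1{R(u)}=\frac{\ln\bigl(r/F(u)\bigr)}{(1-u)B(u)^2}.
\]
So $R$ decreases on $(r,u_0]$ and increases on $[u_0,1)$. Also $\ln(u_0/r)=(1-u_0)B(u_0)/u_0$, which gives $R(u_0)=u_0$. Therefore
\[
\bar\rho=R(\min\{u_0,u_1\})\ge u_0>r .
\]
This proves Corollary~\ref{cor:main}(a), which is trivial for $\alpha\ge1/3$.

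\item \textit{The range $\alpha_2\le\alpha<1/3$.} The root $v$ increases with $r$, and equals $(3-\sqrt5)/2$ at $\alpha_2$. So $v>1/e>(1-v)^{1/v}$, and
\[
F(v)=\frac{v\,(1-v)^{1/v}}{1-v}<\frac{v^2}{1-v}=r .
\]
Hence $v<u_0$ and $\bar\rho=R(v)$. Since $v/(r(1-v))=1/v$, we get $R(v)=\ln(1-v)/\ln v$. At $\alpha_2$ we have $v=(1-v)^2$, which proves Corollary~\ref{cor:main}(c).

\item \textit{The range $0<\alpha\le\alpha_2$.} As $\alpha$ increases, $u_1=(1+r)^2/4$ increases from $1/4$ to $(3-\sqrt5)/2$, and $r=2\sqrt{u_1}-1$. So $u_0-u_1$ has the sign of $D(u_1)$, where $D(u)=2\sqrt u-1-F(u)$. The function $D$ is negative at $1/4$, and positive at $(3-\sqrt5)/2$ by item (3). On this interval $\sqrt u\le1-u$. Using $F(u)<u$ and $B(u)\le u/(1-u)$, we get
\[
D'(u)=\frac1{\sqrt u}-\frac{F(u)B(u)}{u^2}>\frac1{\sqrt u}-\frac1{1-u}\ge0 .
\]
So $D$ has exactly one zero there, which defines $\alpha_1$. For $\alpha\le\alpha_1$ we have $\bar\rho=u_0$, and for $\alpha_1\le\alpha\le\alpha_2$ we have $\bar\rho=R((1+r)^2/4)$.

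\item \textit{Small pools.} As $\alpha\to0$ we have $u_0\to0$, and hence $u_0/r=(1-u_0)^{-(1-u_0)/u_0}\to e$. Since $r/\alpha\to1$, this proves Corollary~\ref{cor:main}(b).
\end{enumerate}

\end{document}
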